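# ON THE BRANCHING OF THE BRENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

One iteration of the Brent method for $n$ equations uses $n(n+3)/2$ evaluations of single components, against $n(n+1)$ for the discrete Newton method, but its sample points depend discontinuously on the function values. We ask whether the saving needs these discontinuities. We consider deterministic methods that solve every nonsingular affine system in one iteration, and that branch only at a limited number of moments, called decisions. Brent's count can be reached with $\lfloor (n-1)/2\rfloor$ decisions and with no fewer. For methods that treat the equations one after another, the least excess over Brent's count with $d$ decisions lies between $n^2/(2d+4)-3n$ and $n^2/(2d+2)$. Finally, a method without decisions whose sample points are unaffected by scaling the equations needs all $n(n+1)$ evaluations, in whatever order it makes them.

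## 1. Introduction

Consider the system of nonlinear equations

$$F(x)=0,\qquad F=(f_1,\dots,f_n)^T:R^n\to R^n. \tag{1.1}$$

Given an approximate solution $x$ and a difference step $h\ne0$, one iteration of the Brent method [2] runs as follows.

Step 1. Put $y_1=x$ and $j=1$, and take an orthogonal matrix $Q_1$.

Step 2. Put $r=n-j+1$, and form the vector $\alpha_j\in R^r$ with entries

$$[f_j(y_j+hQ_je_i)-f_j(y_j)]/h,\qquad i=j,\dots,n.$$

Choose an orthogonal $r\times r$ matrix $U_j$ with

$$\alpha_j^TU_j=\sigma_je_1^T,\qquad \sigma_j=\pm\|\alpha_j\|, \tag{1.2}$$

and put $Q_{j+1}=Q_j\,\mathrm{diag}(I_{j-1},U_j)$.

Step 3. Put $y_{j+1}=y_j-\sigma_j^{-1}f_j(y_j)Q_{j+1}e_j$.

Step 4. If $j<n$, increase $j$ and return to Step 2. Otherwise the new iterate is $y_{n+1}$.

Brent [2] proved local quadratic convergence for suitable difference steps, and Wang and Huang [11] gave a semi-local convergence theorem. Like the earlier method of Brown [3], the iteration costs

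$$B(n)=2+3+\dots+(n+1)=n(n+3)/2$$

evaluations of components. Block versions were studied by Martínez [7], and the wider ABS class is surveyed in [5]. Rabin's theorem on solving linear equations by scalar products [8] shows that $B(n)$ is optimal for affine systems. That theorem, like recent lower bounds for matrix-vector products [4], puts no restriction on how a query depends on earlier answers.

The discrete Newton method costs almost twice as much, but it samples $F$ at fixed points. Brown's sample points jump when a pivot changes, and Brent's jump when the Householder sign in (1.2) changes. Once a nonsingular matrix is known, branching can be avoided in exact arithmetic, for example by using the normal equations. It is therefore natural to ask whether the saving in evaluations can also be had without branching.

We show that it cannot be had in full, and we measure the loss. For methods that solve nonsingular affine systems exactly, we prove the following results. The terms are defined in Section 2.

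(a) The count $B(n)$ requires exactly $\lfloor (n-1)/2\rfloor$ decisions. A particular choice of the matrices $U_j$ attains this number.

(b) A one-pass method without decisions needs at least $3n^2/4-3n/2$ evaluations. With $d$ decisions it needs at least $B(n)+n^2/(2d+4)-3n$, while $B(n)+n^2/(2d+2)$ suffice. For scale-invariant one-pass methods the last number is optimal to within $3n$.

(c) Among all scale-invariant methods without decisions, the discrete Newton method is optimal.

The use of topology to bound the number of branchings of an algorithm goes back to Smale [9]. Our two topological lemmas use classical techniques, and we claim no novelty for them. The new step is to convert an adaptive sampling rule into sections of a vector bundle, and to combine this with an adversary argument of Rabin's type.

## 2. Topological Form of the Problem

Let $\mathcal A$ be the set of affine systems $F(y)=Ay-b$ with $A$ nonsingular, with its usual topology. The components of a system $G$ are written $g_i$. We write $\operatorname{aff}Y$ for the affine hull of $Y$; it is empty if $Y$ is empty.

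A *method* is a deterministic procedure that makes a bounded number of evaluations $f_j(y)$ and then returns a point. It learns about $F$ only through these values. The data $x,h,Q_1$ are regarded as fixed.

The evaluations are grouped into *phases*. At the start of a phase the method may use all earlier values in an arbitrary way to fix

1. the list of the indices $j$ to be evaluated in this phase;
2. for each entry of the list, a rule that gives the sample point as a continuous function of the values obtained earlier in the phase.

A rule need only be defined and continuous on the sequences of values that can occur for systems in $\mathcal A$. At the end of a phase the method stops or starts a new phase. Each start of a phase, other than the first, is a *decision*. Evaluations and decisions are both counted in the worst case over $\mathcal A$.

A program made of arithmetic operations, square roots, evaluations and at most $d$ comparisons per run is a method with at most $d$ decisions. Our lower bounds therefore apply to comparisons. A single decision may, however, do much more than one comparison.

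We call a method

- *exact* if it returns the root of every $F\in\mathcal A$;
- *one-pass* if the indices of the evaluated components never decrease during a run;
- *scale-invariant* if its runs on $F$ and $DF$ use the same indices and points, for every $F\in\mathcal A$ and every nonsingular diagonal matrix $D$.

The Brent method is exact for every choice of the $U_j$. Indeed, for $F\in\mathcal A$, induction shows that the last $n-j+1$ columns of $Q_j$ span the orthogonal complement of the first $j-1$ gradients, that $\alpha_j\neq0$, and that $f_1,\dots,f_j$ vanish at $y_{j+1}$. More generally, any iteration whose error bound is proportional to the Lipschitz constant of $F'$ is exact. The discrete Newton, Brown and Brent methods are one-pass. With the usual pivots and Householder signs, and a suitable rule for ties, they are also scale-invariant.

**Lemma 2.1.** *Let an exact method run on $F\in\mathcal A$, and let $Y_j$ be the set of all points at which it evaluates $f_j$. Then the root $z$ of $F$ lies in $\operatorname{aff}Y_j$ for every $j$.*

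*Proof.* Otherwise there is an affine function $\ell$ that vanishes on $Y_j$ and has $\ell(z)=1$. Replace $f_j$ by $f_j+\varepsilon\ell$ with a small $\varepsilon\ne0$. The new system is in $\mathcal A$, gives the same run, and has a different root. ∎

A list of points $y_1,\dots,y_t$ is *deficient* for a nonzero subspace $V$ if the orthogonal projections on $V$ of the differences $y_s-y_1$ do not span $V$. Equivalently, some nonzero $\xi\in V$ is orthogonal to all these differences. Every list of at most $\dim V$ points is deficient.

**Lemma 2.2.** *Let $f_1,\dots,f_{j-1}$, $j\le n$, be affine functions with independent gradients, and let $V$ be the orthogonal complement of these gradients. If $y_1,\dots,y_t$ is deficient for $V$, then the given functions extend to a system in $\mathcal A$ with $f_j(y_1)=\dots=f_j(y_t)=1$. The root of any such system lies outside $\operatorname{aff}\{y_1,\dots,y_t\}$.*

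*Proof.* The case $t=0$ is clear. Otherwise take $f_j(y)=1+\xi^T(y-y_1)$ and complete the gradients to a basis. The last assertion holds because $f_j=1$ on the affine hull. ∎

For $1\le r\le N$, let $S_{N,r}$ be the space of orthonormal $(N-r)$-frames $\omega$ in $R^N$. Let $\gamma_{N,r}$ be the vector bundle over $S_{N,r}$ with fibre $\omega^\perp$; its rank is $r$. Sections are always continuous. A section is *even* if it is unchanged when vectors of the frame change sign.

**Lemma 2.3.** *Let $0\le p<j\le n$, $N=n-p$ and $r=n-j+1$. Suppose that, in the run of a method on $F\in\mathcal A$, a phase starts before any of $f_{p+1},\dots,f_n$ has been evaluated. Suppose that its list begins with indices less than $j$, if any, followed by $m\ge1$ copies of $j$. Then at least one of the following holds.*

(i) *There are $m-1$ sections of $\gamma_{N,r}$ that span every fibre. If the method is scale-invariant, they are even.*

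(ii) *There is $G\in\mathcal A$, with $g_i=f_i$ for $i\le p$, for which these $m$ evaluations of $g_j$ all return $1$.*

*Proof.* Identify the orthogonal complement of the gradients of $f_1,\dots,f_p$ with $R^N$. For $\omega=(a_{p+1},\dots,a_{j-1})\in S=S_{N,r}$, put

$$g_i=f_i\quad(i\le p),\qquad g_i(y)=a_i^Ty\quad(p<i<j). \tag{2.1}$$

These functions extend to systems in $\mathcal A$, and every such system leads to the given phase. By induction along the list, the values obtained in this phase before the first index $j$ are continuous in $\omega$.

We construct continuous maps $y_1,\dots,y_m:S\to R^n$. Put $Z_0=S$ and

$$Z_t=\{\omega:\ y_1(\omega),\dots,y_t(\omega)\text{ is deficient for }\omega^\perp\}.$$

These sets are closed and decreasing. We require that, for $\omega\in Z_{t-1}$, the point $y_t(\omega)$ be the one requested after $t-1$ evaluations of $g_j$ have returned $1$.

Suppose that $y_1,\dots,y_t$ have been constructed, where $t\ge0$, and let $\omega\in Z_t$. Lemma 2.2 extends (2.1) to a system $G\in\mathcal A$ with $g_j=1$ at these points. Since $\omega$ lies in all the earlier sets $Z_s$, the run on $G$ does request these points, and it receives $t$ ones. Thus this sequence of values can occur. If $t<m$, the rule for the next point therefore defines a continuous map on $Z_t$. Extend it to $S$ by Tietze's theorem, and call the extension $y_{t+1}$.

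If the method is scale-invariant, then inductively $Z_t$ and the map on it are invariant under sign changes of the frame. We make the extension invariant by averaging over the sign changes.

If $Z_m$ is nonempty, the system $G$ obtained for $t=m$ gives (ii). Otherwise the projections of $y_t(\omega)-y_1(\omega)$ on $\omega^\perp$, for $2\le t\le m$, give (i). ∎

We now estimate the number of sections in (i). Cohomology is taken with coefficients in $Z/2$. The first estimate tests the sections on Householder matrices, following the technique of Steenrod and Whitehead [10].

**Lemma 2.4.** *If $q$ sections span every fibre of $\gamma_{N,r}$, then $q\ge\min\{2r-1,\,N-1\}$.*

*Proof.* Put $i=\min\{r-1,\lfloor (N-1)/2\rfloor\}$. It suffices to prove $q\ge2i+1$, which is clear if $i=0$. Suppose that $i\ge1$ and $q\le2i$. After adding zero sections we have $q=2i\ge r$. Let $\Gamma(\omega)$ be the $N\times2i$ matrix whose columns are the sections.

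For a unit vector $u$, taken up to sign, let $H_u=I-2uu^T$. Let $W$ be the Stiefel manifold of orthonormal $i$-frames in $R^{2i}$, and let $\rho:RP^{2i-1}\to W$ send $u$ to the first $i$ columns of $H_u$. In the standard cell structure of $W$ [6, Section 3.D], the map $\rho$ identifies $RP^{2i-1}/RP^{i-1}$ with a subcomplex, and all other cells have dimension at least $2i+1$. Hence

$$H^{2i}(W)=0,\qquad \rho^*\chi=\tau^i\ \text{ for some }\chi\in H^i(W), \tag{2.2}$$

where $\tau$ denotes the generator of the first cohomology group of a real projective space.

For $u\in RP^{N-1}$, let $\omega(u)$ consist of the last $N-r$ columns of $H_u$. Let $E$ consist of the first $r$ columns of $I_N$. The columns of $H_uE$ form a basis of $\omega(u)^\perp$, so the $2i\times r$ matrix

$$\Phi(u)=\Gamma(\omega(u))^TH_uE$$

has rank $r$. If $u\in R^r\times\{0\}$, then $\omega(u)$ is a fixed frame $\omega_0$, and $\Phi(u)=\Gamma(\omega_0)^TE\,(I_r-2uu^T)$. Multiply $\Phi$ on the left by a fixed invertible matrix that carries $\Gamma(\omega_0)^TE$ to the first $r$ columns of $I_{2i}$. Then apply the Gram–Schmidt process to the first $i$ columns. This gives a continuous map $\phi:RP^{N-1}\to W$ that agrees with $\rho$ on $RP^{r-1}$.

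Since $i\le r-1$, the class $\phi^*\chi$ is nonzero on $RP^{r-1}$, and so it equals $\tau^i$. By (2.2), $\tau^{2i}=\phi^*(\chi^2)=0$ on $RP^{N-1}$. This is false, because $2i\le N-1$. ∎

Let $M_N$ be the flag manifold of ordered $N$-tuples of mutually orthogonal lines in $R^N$.

**Lemma 2.5.** *Let $0\le k<N$, and let $\gamma$ be the bundle over $M_N$ whose fibre is the sum of the last $N-k$ lines. Given $N-k$ families, each of at most $N-1$ sections of $\gamma$, there is a point at which none of the families spans the fibre. In particular, at least $N$ even sections are needed to span every fibre of $\gamma_{N,r}$.*

*Proof.* The case $k=0$ is clear. Let $k\ge1$, and add zero sections so that each family has $N-1$ members. On the open set where a given family spans, $\gamma\oplus\kappa$ is trivial for a bundle $\kappa$ of rank $k-1$. The bundle $\gamma\oplus\gamma^\perp$ is also trivial. Thus $\kappa$ and $\gamma^\perp$ have the same Stiefel–Whitney classes on this set, and $w_k(\gamma^\perp)$ vanishes there. If these $N-k$ open sets covered $M_N$, we would have $w_k(\gamma^\perp)^{N-k}=0$.

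Let $\tau_l$ be the first Stiefel–Whitney class of the $l$-th line. By Borel's description of $H^*(M_N)$ [1], the monomials $\prod_l\tau_l^{\nu_l}$ with $0\le \nu_l\le N-l$ form a basis. One of them is $(\tau_1\cdots\tau_k)^{N-k}=w_k(\gamma^\perp)^{N-k}$, which is therefore nonzero.

For the last assertion take $k=N-r$. A family of even sections defines a family of sections over $M_N$, which we use $N-k$ times. ∎

## 3. The Lower Bound Theorems

The first theorem needs no assumption on the order of the evaluations or on scaling.

**Theorem 3.1.** *An exact method with at most $B(n)$ evaluations makes at least $\lfloor (n-1)/2\rfloor$ decisions.*

The proof rests on two lemmas. The first, applied at the start of a run with $P=\emptyset$, gives Rabin's bound $B(n)$. We need a form that also controls the case of equality.

**Lemma 3.1.** *Consider a moment in the run of an exact method on $F\in\mathcal A$, and let $P$ be a set of $n-r$ indices. Suppose that, for each $i\notin P$, the root of $F$ lies outside the affine hull of the points used so far for $f_i$. Then there are a system $G\in\mathcal A$, as close to $F$ as we wish, and an ordering $i_1,\dots,i_r$ of the indices outside $P$, with the following properties.*

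(i) *$G$ gives the same values as $F$ up to this moment, and $g_i=f_i$ for $i\in P$.*

(ii) *Each $g_{i_s}$ is evaluated after this moment. The affine hull of all its sample points contains the flat*

$$K_s=\{y:\ g_i(y)=0\text{ for all }i\in P\cup\{i_1,\dots,i_{s-1}\}\},$$

*which has dimension $r-s+1$.*

*Proof.* We continue the run while modifying a system $G$, initially $F$, and enlarging $P$. Components with index in $P$ are never changed. Let $K$ be their common zero set, and let $Y_i$ be the current set of sample points for index $i$. We maintain two conditions: $G\in\mathcal A$ agrees with all answers given, and its root $z$ lies outside $\operatorname{aff}Y_i$ for every $i\notin P$.

The root can be moved to any sufficiently close point $z'\in K$ without losing these conditions. To do so, take for each $i\notin P$ an affine function $\ell_i$ that vanishes on $Y_i$ and has $\ell_i(z)=1$, and replace $g_i$ by

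$$g_i-\frac{g_i(z')}{\ell_i(z')}\,\ell_i .$$

The change tends to zero as $z'\to z$.

Let the next request be $(i,y)$. There are three cases.

- If $i\in P$, answer $g_i(y)$.
- If $i\notin P$ and $\operatorname{aff}(Y_i\cup\{y\})$ does not contain $K$, its complement in $K$ is dense. Move the root slightly into this complement, and then answer $g_i(y)$.
- If $i\notin P$ and $\operatorname{aff}(Y_i\cup\{y\})$ contains $K$, answer $g_i(y)$ and add $i$ to $P$.

The two conditions persist in each case. The number of requests is bounded, so the total change of $G$ can be kept arbitrarily small. When the method stops, Lemma 2.1 shows that $P$ contains every index. The order in which the indices entered $P$ has the required properties. ∎

**Lemma 3.2.** *Let an exact method use at most $B(n)$ evaluations, and let $r=n-j+1\ge1$. Suppose that, at some moment of its run on $F\in\mathcal A$,*

- *$f_1,\dots,f_{j-1}$ have been evaluated $B(n)-B(r)$ times in total;*
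- *$f_j$ has been evaluated $t\ge0$ times, always with value $1$;*
- *no other component has been evaluated.*

*Then $t\le r$, and there is a next evaluation, whose index is at least $j$. If $t\ge1$, this index is $j$.*

*Proof.* Apply Lemma 3.1 with $P=\{1,\dots,j-1\}$. In the run on $G$, the component $g_{i_s}$ is evaluated at least $r-s+2$ times. These numbers add up to $B(r)$, which exhausts the allowed total. Hence no index in $P$ occurs again, and $g_{i_s}$ is evaluated exactly $r-s+2$ times. Comparing dimensions, we find that

$$\text{all sample points of }g_{i_s}\text{ lie in }K_s. \tag{3.1}$$

The component $g_j$ is evaluated at least $t+1$ times and at most $r+1$ times. Thus $t\le r$.

Suppose that $t\ge1$ and that the next request is $(i,y)$ with $i>j$. Let $y'$ be an earlier sample point of $f_j$. Replace $f_j$ by $1+\lambda(f_j-1)$ with a suitable $\lambda\ne0$, and add a suitable constant to $f_i$, so that $f_j(y)\ne0$ and $f_i(y')\ne0$. The hypotheses and the values obtained so far are unchanged. Apply the preceding argument to this system, with $G$ so close to it that $g_j(y)\ne0$ and $g_i(y')\ne0$. If $j$ precedes $i$ in the ordering, (3.1) gives $g_j(y)=0$. Otherwise it gives $g_i(y')=0$. Both are impossible. ∎

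*Proof of Theorem 3.1.* We first construct a system on which the method follows Brent's pattern of evaluations. The components are numbered in the order in which they are first requested; the lemmas do not depend on the numbering.

Suppose that $f_1,\dots,f_{j-1}$ have been fixed, with independent gradients, so that the run begins with $n+1$ evaluations of $f_1$, then $n$ of $f_2$, and so on through $f_{j-1}$. Put $r=n-j+1$. By Lemma 3.2, the next request concerns a new component $f_j$. Answer $1$ to its first $r$ evaluations. By Lemma 2.2 these answers come from a system in $\mathcal A$, and by Lemma 3.2 each of them is followed by another request for $f_j$. Fix $f_j$ by applying Lemma 2.2 to these $r$ points. By induction we obtain $F\in\mathcal A$ on which the components are evaluated in order, with exactly $n-j+2$ evaluations of $f_j$.

Let $r$ be even, $2\le r\le n-1$, and let $j=n-r+1$. Suppose that all evaluations of $f_{j-1}$ and $f_j$ in this run belong to one phase. Apply Lemma 2.3 with $p=j-2$ and $N=m=r+1$. The bundle $\gamma_{r+1,r}$ is the tangent bundle of the sphere $S^r$. Alternative (i) would give $r$ everywhere independent vector fields on a sphere of even dimension, contrary to the hairy ball theorem. Alternative (ii) would give the situation of Lemma 3.2 with $t=r+1$, which is also impossible.

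Hence a decision occurs between the first evaluation of $f_{j-1}$ and the last evaluation of $f_j$. These intervals are disjoint for different even $r$, and there are $\lfloor (n-1)/2\rfloor$ of them. ∎

For one-pass methods, a bounded number of decisions forces a loss of order $n^2$.

**Theorem 3.2.** *An exact one-pass method with at most $d$ decisions uses at least*

$$B(n)+\frac{n^2}{2(d+2)}-3n$$

*evaluations. If it is also scale-invariant, then $d+2$ may be replaced by $d+1$.*

*Proof.* We again fix the components successively. Given $f_1,\dots,f_{j-1}$, put $r=n-j+1$ and answer $1$ to the first $r$ requests for $f_j$. If the method stopped or passed to a larger index after at most $r$ such answers, Lemmas 2.1 and 2.2 would contradict each other. So there is an $(r+1)$-st request. Fix $f_j$ by applying Lemma 2.2 to the first $r$ points. In the run on the resulting system $F$, the component $f_j$ is evaluated $r+1+\varepsilon_r$ times, where $\varepsilon_r\ge0$. The total is $B(n)+\sum_r\varepsilon_r$.

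Consider the phases of this run that contain the first evaluation of some component. To each attach the number $N=n-p$, where $p$ components have been evaluated before it starts. These numbers form a set $\Sigma$ with at most $d+1$ elements.

Let $r\ge2$ and $r-1\notin\Sigma$, and put $j=n-r+1$. Then the first evaluations of $f_j$ and $f_{j+1}$ belong to the same phase. Let $N\in\Sigma$ be its number, so that $N\ge r$. Apply Lemma 2.3 to this phase with $m=r+1+\varepsilon_r$. In its list the $m$ indices $j$ are followed by $j+1$, and the method never returns to $j$. Alternative (ii) therefore contradicts Lemma 2.1. So (i) holds, and Lemma 2.4 gives

$$\varepsilon_r\ge\min\{r-1,\ N-r-1\}. \tag{3.2}$$

For a scale-invariant method, Lemma 2.5 gives

$$\varepsilon_r\ge N-r. \tag{3.3}$$

Let $t\ge1$ be an integer, and consider any $r$ with $\varepsilon_r<t$. By (3.2), either $r\le t$, or $N-t\le r\le N+1$ for some $N\in\Sigma$. There are at most $(d+2)(t+2)$ such $r$. In the scale-invariant case, (3.3) shows that either $r=1$, or $N-t+1\le r\le N+1$ for some $N\in\Sigma$. There are at most $(d+1)(t+2)$ such $r$.

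Put $c=d+2$ or $c=d+1$ respectively, and write $a_+=\max\{a,0\}$. Then

$$\sum_r\varepsilon_r=\sum_{t\ge1}\#\{r:\varepsilon_r\ge t\}\ge\sum_{t\ge1}\big(n-c(t+2)\big)_+\ge\frac{(n-3c)_+^2}{2c}\ge\frac{n^2}{2c}-3n .$$

This proves both assertions. ∎

For scale-invariant methods without decisions we can drop the one-pass assumption and obtain the exact number.

**Theorem 3.3.** *An exact scale-invariant method without decisions evaluates every component at least $n+1$ times. Hence it uses at least $n(n+1)$ evaluations.*

*Proof.* There is only one phase. Thus the list of indices is fixed, and the $t$-th sample point $y_t(F)$ is continuous in $F\in\mathcal A$. Every index occurs, by Lemma 2.1. Number the components so that those evaluated at least $n+1$ times are $f_1,\dots,f_k$, and suppose that $k<n$.

Consider the systems $F(y)=Ay$ with $A$ orthogonal, with rows $a_1^T,\dots,a_n^T$. By scale invariance their sample points depend only on the lines spanned by the $a_i$, and so define continuous functions on $M_n$. For each $j>k$, subtract the first sample point of $f_j$ from its other sample points, and project the differences on $V=\operatorname{span}\{a_{k+1},\dots,a_n\}$. This gives $n-k$ families of at most $n-1$ sections. By Lemma 2.5, we can fix $F$ so that none of these families spans $V$. For each $j>k$ there is then an affine function $\ell_j$, with nonzero gradient $\xi_j\in V$, that vanishes at all sample points of $f_j$.

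Let $\mathcal C=\{G\in\mathcal A:\ g_i=f_i\text{ for }i\le k\}$. We prove by induction on $t$ that

$$y_t(G)=y_t(F)\qquad\text{for all }G\in\mathcal C. \tag{3.4}$$

Assume this for all earlier points. Write $G[j,g]$ for $G$ with its $j$-th component replaced by $g$. Let $j>k$, and suppose that both $G$ and $G[j,\ell_j]$ belong to $\mathcal C$. For small $\varepsilon\ne0$, the systems $G[j,\varepsilon g_j]$ and $G[j,\ell_j+\varepsilon g_j]$ belong to $\mathcal C$. By the induction hypothesis and the choice of $\ell_j$, they give the same first $t-1$ values. Using scale invariance, and then letting $\varepsilon\to0$, we obtain

$$y_t(G)=y_t(G[j,\varepsilon g_j])=y_t(G[j,\ell_j+\varepsilon g_j])\longrightarrow y_t(G[j,\ell_j]).$$

The limit does not depend on $g_j$. Thus two systems $G,G'\in\mathcal C$ that differ only in component $j$ have the same $y_t$, provided that $G[j,\ell_j]\in\mathcal C$.

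This proviso can be removed. The vectors $a_1,\dots,a_k,\xi_j$ are independent, so the determinant of the matrix of $G[j,\ell_j]$ is a nonzero polynomial in the remaining gradients. An arbitrarily small common change of those gradients in $G$ and $G'$ therefore secures the proviso. By continuity, $y_t(G)=y_t(G')$.

Any two members of $\mathcal C$ can be joined within $\mathcal C$ by changing one component at a time. Indeed, in each of them replace the components $k+1,\dots,n$ successively by those of a common third system. Each intermediate determinant is a nonzero polynomial in the third system, so a generic choice makes all of them nonzero. This proves (3.4).

Finally, choose $z\in V$ with $\ell_n(z)\ne0$, and put $G(y)=A(y-z)$. Then $G\in\mathcal C$. By (3.4), $\ell_n$ vanishes at all sample points of $g_n$, but it does not vanish at the root $z$. This contradicts Lemma 2.1. ∎

## 4. Choices of the Orthogonal Matrices

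We now describe methods that attain or approach these bounds. Stage $j$ means Steps 2 and 3 for the index $j$. We put $r=n-j+1$ and $u=\alpha_j/\|\alpha_j\|$.

**Choice 1. Householder matrices.** Take $s\in\{1,-1\}$ with $su_1\ge0$, and put

$$U_j=I-2ww^T/\|w\|^2,\qquad w=u+se_1. \tag{4.1}$$

Here $\|w\|^2\ge2$ and $\sigma_j=-s\|\alpha_j\|$. This usual form of the Brent method makes at most $n-1$ decisions.

**Choice 2. Delayed completion.** For odd $r\ge3$ use (4.1), and for $r=1$ put $U_n=1$. For even $r$, take as the first two columns of $U_j$ the orthonormal vectors

$$u\quad\text{and}\quad(-u_2,u_1,\dots,-u_r,u_{r-1})^T. \tag{4.2}$$

Choose the other columns, if there are any, only after the first two evaluations of the next stage. Any orthonormal completion will do.

This is an instance of Steps 1–4, so the convergence analysis of [11], which allows any $U_j$ satisfying (1.2), covers it.

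**Choice 3. Blocks** (compare [7]). Divide the indices into at most $d+1$ consecutive blocks, each of size at most $\lceil n/(d+1)\rceil$. Start with $K=R^n$. For each block, let $y$ be the orthogonal projection of $x$ on the flat $K$. Choose an orthonormal basis $q_1,\dots,q_N$ of the direction space of $K$, by a rule that depends only on $K$. Evaluate every component of the block at $y,y+hq_1,\dots,y+hq_N$, and replace $K$ by the common zero set in $K$ of the affine interpolants. For $F\in\mathcal A$ the final flat is a point, which is returned. For $d=0$ this is the discrete Newton method.

**Theorem 4.1.** *The least number of decisions of an exact method with at most $B(n)$ evaluations is $\lfloor (n-1)/2\rfloor$. It is attained by Choice 2.*

*Proof.* The lower bound is Theorem 3.1. In Choice 2, place one decision in each stage with odd $r\ge3$, just after the evaluations at $y_j$ and $y_j+hQ_je_j$. There are $\lfloor (n-1)/2\rfloor$ such stages. At that moment the first entry of $\alpha_j$ is known. The decision fixes the sign $s$ and, if $j>1$, completes $U_{j-1}$.

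In the following phase the remaining points of stage $j$ are fixed. Since $\alpha_j\ne0$ and $su_1\ge0$, the matrix (4.1) is continuous in the new values. So are all the sample points of stage $j+1$, whose value of $r$ is even. The first two points of stage $j+2$ involve only the first two columns of $U_{j+1}$, which are continuous by (4.2). After these two evaluations we reach the next decision or the end of the run.

If $n$ is even, the same argument applies to the initial phase, starting from the even stage. If $n$ is odd, the initial phase consists of two evaluations at fixed points. ∎

**Theorem 4.2.** *Let $C(n,d)$ be the least number of evaluations of an exact one-pass method with at most $d$ decisions. Let $C^*(n,d)$ be the corresponding number for methods that are also scale-invariant. For all $n\ge1$ and $d\ge0$,*

$$\frac{n^2}{2(d+2)}-3n\le C(n,d)-B(n)\le\frac{n^2}{2(d+1)},$$

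$$\frac{n^2}{2(d+1)}-3n\le C^*(n,d)-B(n)\le\frac{n^2}{2(d+1)}.$$

*Proof.* The lower bounds are Theorem 3.2. Apply Choice 3 to $F\in\mathcal A$. After $p$ components have been treated, $K$ is the common zero set of $f_1,\dots,f_p$. Hence the method is exact and scale-invariant, and it is clearly one-pass. The points of a block are fixed at its start, so each block is one phase.

A block of size $k$ following $p$ components costs $k(n-p+1)$ evaluations. This exceeds the cost of the same stages of the Brent method by $k(k-1)/2$. The block sizes add up to $n$ and satisfy $k-1\le n/(d+1)$. The total excess is therefore at most $n^2/(2(d+1))$. ∎

We close with the limits of these results. They concern an iteration that must work for every nonsingular Jacobian, and do not apply when a good approximation to the Jacobian is known beforehand. Scale invariance cannot be omitted from Theorem 3.3, since for $n=2$ Choice 2 uses five evaluations and no decision. Two questions remain open. We have not determined the leading constant of $C(n,0)$, which lies between $3/4$ and $1$. Nor do we know whether a method without decisions must exceed $B(n)$ by order $n^2$ when it is neither one-pass nor scale-invariant.
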